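\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Dimension-Free Asymptotic Pr\'ekopa and Gau\ss\ Inequalities for Independent Symmetric Unimodal Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a random vector with independent components that are symmetric and unimodal about $0$.
We prove that if $X$ misses each of finitely many convex sets with probability at most $\eps$, then it misses every Minkowski average of these sets with probability at most $(1+o(1))\eps$ as $\eps\to0$.
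The error term does not depend on the dimension, on the distributions, or on the number of sets.
Thus Pr\'ekopa's (1971) theorem on the convexity of chance constraints holds asymptotically without log-concavity.
If independence, symmetry, or unimodality is dropped, no bound below $1$ is valid.
It follows that the inequality of Gau\ss\ (1823) and its Markov version, with their sharp constants $4/9$ and $1/2$, hold for the upper tail of every convex function of $X$, up to a universal factor that tends to $1$ as the tail probability tends to $0$.
Examples show that neither error term can be omitted.
\end{abstract}

\section{Introduction}\label{intro}

The oldest tail bound in terms of a second moment is found in the first part of the {\em Theoria Combinationis} of Gau\ss\ \cite{Gaus}, printed in 1823.
For an error $X$ that is unimodal with mode at $0$ it reads
\begin{equation}\label{Gauss}
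P(|X|\geq v)\leq \frac49\,\frac{E(X^2)}{v^2},\quad v>0.
\end{equation}
Klaassen \cite{Klaa} derives (\ref{Gauss}) and its Markov version
\begin{equation}\label{MarkovGauss}
P(|X|\geq v)\leq \frac12\,\frac{E|X|}{v},\quad v>0,
\end{equation}
from Khintchine's representation \cite{Khin}, and relates them to the inequalities of Volkov and of Sellke and Sellke \cite{Sell}.
For symmetric unimodal errors, sharp bounds for asymmetric intervals are given in \cite{Seme}, \cite{Ion} and \cite{Klaa}.

One motivation for this work is statistical process control.
The quantity to be controlled is often not a single error, but a range, a standard deviation, a maximum of cumulative sums, or another convex function $\psi(X)$ of a vector $X=(X_1,\dots,X_n)$ of errors.
The interval is then replaced by a convex set in $\R^n$, which need not have any symmetry.
Throughout the paper we assume that
\begin{equation}\label{model}
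X_1,\dots,X_n\ \text{are independent, and each is symmetric and unimodal about }0.
\end{equation}
Their distributions may differ, may have an atom at $0$, and need not have moments.
We write $q(K)=P(X\notin K)$.

For linear $\psi$ the variable $\psi(X)$ is unimodal by Wintner's theorem \cite{Wint}, and (\ref{Gauss}) applies.
For convex $\psi$ this argument is not available.
The known multivariate Gau\ss\ inequalities rest on the star unimodality of Olshen and Savage \cite{Olsh}; see \cite{Pary} and \cite{Star}.
For a norm on $\R^n$ they replace $4/9$ by $(2/(n+2))^{2/n}$, which tends to $1$.
So in high dimensions they offer no gain over the Bienaym\'e--Chebyshev inequality.

Behind (\ref{Gauss}) and (\ref{MarkovGauss}) lies the convexity of $v\mapsto P(|X|\geq v)$.
Its natural counterpart in $\R^n$ is convexity of $K\mapsto q(K)$ under Minkowski averaging.
If $X$ has a log-concave density, Pr\'ekopa's inequality \cite{Prek} comes close to this.
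It states that
\begin{equation}\label{Prekopa}
P\Big(X\in\sum_{j=1}^N\lambda_jK_j\Big)\geq\prod_{j=1}^N P(X\in K_j)^{\lambda_j}
\end{equation}
for convex sets $K_j$ and {\em weights} $\lambda_j$, by which we always mean positive numbers with sum $1$.
This is the reason that jointly convex chance constraints with log-concave noise have convex feasible sets.

Under (\ref{model}), Livshyts, Marsiglietti, Nayar and Zvavitch \cite{Livs} proved a Brunn--Minkowski inequality, and hence (\ref{Prekopa}), for convex sets that are symmetric in every coordinate hyperplane.
They also showed that this restriction on the sets cannot simply be dropped.
Ritor\'e and Yepes Nicol\'as \cite{Rito} weakened it to stability under replacing coordinates by $0$.
Convexity of chance constraints at high probability levels is known for special structures, such as one separable constraint per component \cite{Henr} or elliptical distributions \cite{Acko}.
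For general convex sets under (\ref{model}) we know of no earlier bound beyond the union bound $q(\sum_j\lambda_jK_j)\leq\sum_jq(K_j)$, which grows with the number of sets.

Our main result, Theorem \ref{th:main}, implies that for all sufficiently small $\eps$ and arbitrary convex sets
\begin{equation}\label{main0}
\max_j q(K_j)\leq\eps\quad\Longrightarrow\quad q\Big(\sum_{j=1}^N\lambda_jK_j\Big)\leq(1+\eta(\eps))\,\eps .
\end{equation}
Here and in all theorems
\begin{equation}\label{eta}
\eta(\eps)=C\exp\left(-c\,(\log(1/\eps))^{1/3}\right),\quad 0<\eps\leq1,\qquad \eta(0)=0,
\end{equation}
with positive absolute constants $C$ and $c$.
From it we deduce in Theorem \ref{th:Gauss} that for every convex function $\psi$ and all $r,v>0$ the probability $\alpha=P(\psi(X)\geq v)$ satisfies
\begin{equation}\label{Gauss0}
\alpha\leq(1+\eta(\alpha))\left(\frac r{r+1}\right)^r\frac{E(\psi(X)_+^r)}{v^r}.
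\end{equation}
The cases $r=2$ and $r=1$ extend (\ref{Gauss}) and (\ref{MarkovGauss}).
No homogeneity or Lipschitz property of $\psi$ is needed.
Neither (\ref{main0}) nor (\ref{Gauss0}) is true with $\eta=0$.
These are uniform asymptotic results: our constants are too large for numerical use, and we do not claim that the rate (\ref{eta}) is optimal.

As in \cite{Klaa}, the starting point is Khintchine's representation, by which $X$ is uniform on a random box.
Within a box (\ref{Prekopa}) holds, and it gives nearly convex behaviour if the sets almost fill the box.
A one-dimensional argument gives the same if they almost fill one central coordinate section of the box.
In Section \ref{boxes} we show that all other boxes are negligible, even in comparison with $\eps$.
Section \ref{Pig} contains the main theorem and the counterexamples, and Section \ref{Gig} contains the Gau\ss\ inequalities.

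\section{Khintchine's representation and convex sets}\label{boxes}

By Khintchine's theorem we may write $X=AU=(A_1U_1,\dots,A_nU_n)$, where all $2n$ variables are independent, $A_i\geq0$, and $U_i$ is uniform on $[-1,1]$.
The distribution of $X$ is a finite mixture of absolutely continuous distributions on coordinate subspaces, so every convex set is measurable for its completion.
A {\em body} is a compact convex set with $0$ in its interior.
For a body $K$ we put
\[
p_K(a)=P(aU\in K)>0,\quad a\in[0,\infty)^n.
\]
For $J\subset\{1,\dots,n\}$ let $a^J$ be $a$ with the coordinates in $J$ replaced by $0$, and let $a^i=a^{\{i\}}$.

In this section $L=-L$ is a fixed symmetric body, and we write
\[
p=p_L,\qquad z=1-p,\qquad \varphi=-\log p,\qquad \Delta_i(a)=\varphi(a)-\varphi(a^i).
\]
By (\ref{Prekopa}) for the uniform distribution on a cube, the function
\[
h_i(u)=P(aU\in L\mid U_i=u),\quad |u|\leq1,
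\]
is log-concave.
It is also even, so its maximum is $h_i(0)=p(a^i)$, while its mean is $p(a)$.
Consequently, replacing coordinates by $0$ never increases $z$ or $\varphi$.
Our aim is to estimate
\begin{equation}\label{mw}
m(a)=\min_i z(a^i)\qquad\text{and}\qquad w(a)=\min_J\left\{|J|+\varphi(a^J)\right\}
\end{equation}
at $a=A$.
Apart from the monotonicity just noted, convexity enters these estimates only through the next lemma.

\begin{lemma}[Central sections]\label{le:sections}
For every $a$ we have
\begin{eqnarray}
&&\sum_i(\Delta_i(a)\wedge1)^2\leq32\,\varphi(a),\qquad \sum_i(\Delta_i(a)-1)_+\leq\varphi(a),\label{self1}\\
&&\sum_i\left(z(a)-z(a^i)\right)^2\leq120\,z(a)^2\log\frac e{z(a)},\label{self2}
\end{eqnarray}
where the last expression is read as $0$ if $z(a)=0$.
\end{lemma}

The second inequality in (\ref{self1}) is a relative of Meyer's inequality for coordinate sections \cite{Meye}.
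Our use of entropy follows the proof of Chang's inequality in \cite{Impa}.

\begin{proof}[Proof of Lemma \ref{le:sections}]
We suppress $a$ and put $s_i=p(a^i)$ and $D_i=E|h_i(U_i)-p|$.
If $g$ is log-concave on $[0,1]$ with $0\leq g\leq g(0)=1$, then $g(\theta u)\geq g(u)^\theta$ and hence
\begin{equation}\label{theta}
\int_0^1g^\theta\leq\frac1\theta\int_0^\theta g,\quad 0<\theta<1.
\end{equation}
Take $g=h_i/s_i$, with mean $\gamma=p/s_i=e^{-\Delta_i}$, and put $D=\int_0^1|g-\gamma|=D_i/s_i$.
With $\theta=1/2$ we get $\int_0^1\sqrt g\leq\gamma+D$.
Since $g(1-g)\leq2(\sqrt g-g)$ and $\int_0^1(g-\gamma)g\leq D/2$, this gives
\[
\gamma(1-\gamma)=\int_0^1g(1-g)+\int_0^1(g-\gamma)g\leq\tfrac52D.
\]
Next, $g^\theta-g\geq(1-\theta)g\log(1/g)$, so $\theta\uparrow1$ in (\ref{theta}) yields $\int_0^1g\log(1/g)\leq\gamma$.
Finally, (\ref{theta}) for $g^2$ with $\theta=1/2$ yields $\gamma\leq2\int_0^1g^2$.
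In terms of $h_i=h_i(U_i)$ these three facts are
\begin{equation}\label{three}
1-\frac p{s_i}\leq\frac52\,\frac{D_i}p,\qquad
E\left(\frac{h_i}p\log\frac{h_i}p\right)\geq\Delta_i-1,\qquad
E(h_i^2)\geq\frac{s_ip}2.
\end{equation}

Let $G$ be an event determined by $U$ with $P(G)>0$, and put $f_i=P(G\mid U_i)/P(G)$.
Pinsker's inequality and the superadditivity of relative entropy with respect to a product measure (see Chapter 4 of \cite{Bouc}) give
\begin{equation}\label{entropy}
\tfrac12\left(E|f_i-1|\right)^2\leq E(f_i\log f_i),\qquad \sum_iE(f_i\log f_i)\leq\log\frac1{P(G)}.
\end{equation}
Take $G=\{aU\in L\}$.
Then (\ref{three}) and (\ref{entropy}) prove the second part of (\ref{self1}), and also $\sum_i(1-e^{-\Delta_i})^2\leq\frac{25}2\varphi$.
The first part follows from $x\wedge1\leq(1-e^{-x})/(1-e^{-1})$, $x\geq0$.

For $z=0$ inequality (\ref{self2}) is trivial.
For $0<z\leq1/2$ we have $z-z(a^i)=s_i-p\leq5D_i$ by (\ref{three}).
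Moreover, (\ref{entropy}) with $G=\{aU\notin L\}$ gives $\sum_iD_i^2\leq2z^2\log(1/z)$, and (\ref{self2}) follows.
For $z>1/2$ we use Bessel's inequality $\sum_i{\rm var}(h_i)\leq p(1-p)$.
If $s_i\leq4p$, then (\ref{three}) gives $(s_i-p)^2\leq100D_i^2\leq100\,{\rm var}(h_i)$.
If $s_i>4p$, then it gives ${\rm var}(h_i)\geq s_ip/4$, so that $(s_i-p)^2\leq s_i\leq4\,{\rm var}(h_i)/p$.
Hence the sum in (\ref{self2}) is at most $25+4<120z^2$.
\end{proof}

Note that $Ez(A)=q(L)$.
One rare large value of some $A_i$ may push $z(A)$ close to $1$, so $E(z(A)^2)$ need not be small compared with $q(L)$.
The next lemma shows that deleting a single coordinate repairs this.
It is similar in spirit to the sharp threshold theorems of Friedgut and Bourgain \cite{Frie}, but it does not use them.

\begin{lemma}[Deleting one coordinate]\label{le:one}
If $\eps=q(L)>0$, then
\[
E\big(z(A)\,m(A)\big)\leq5\eps\exp\left(-\tfrac1{44}(\log(1/\eps))^{1/3}\right).
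\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:one}]
Put $\ell=(\log(1/\eps))^{1/3}/22$.
The left hand side is at most $\eps$, so we may assume $\ell\geq1$.
Write $Z=z(A)$, $Z_k=z(A^k)$, $m=m(A)$, and let $\F_k$ be generated by $A_1,\dots,A_k$.
Consider the martingales $M_k=E(Z\mid\F_k)$ and $V_k=E(Z^2\mid\F_k)$, for which $0<V_0\leq M_0=\eps$, and the stopping times
\[
\tau=\min\{k\geq1:V_k>e^\ell V_{k-1}\},\qquad \sigma=\min\{k\geq0:V_k<e^{-\ell}M_k\},
\]
with $\min\emptyset=\infty$.
As $Z_k\leq Z$ does not depend on $A_k$, the variable $Y_k=E(Z_k^2\mid\F_k)$ is $\F_{k-1}$-measurable and at most $V_{k-1}$.
Therefore
\[
E(m^2\one_{[\tau=k]})\leq E(Y_k\one_{[\tau=k]})\leq e^{-\ell}E(V_k\one_{[\tau=k]})=e^{-\ell}E(Z^2\one_{[\tau=k]}).
\]
Summation and the Cauchy--Schwarz inequality give the first of the bounds
\begin{equation}\label{stops}
E(Zm\one_{[\tau<\infty]})\leq e^{-\ell/2}\eps,\qquad
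E(Zm\one_{[\sigma<\infty]})\leq E(V_\sigma\one_{[\sigma<\infty]})\leq e^{-\ell}\eps,
\end{equation}
and the second follows from $m\leq Z$ and the definition of $\sigma$.
Let $\tilde P$ have density $Z^2/V_0$ with respect to $P$.
The remaining event $\{\tau=\sigma=\infty\}$ contributes at most $\eps\tilde P(\tau=\sigma=\infty)$ to $E(Zm)$.
So it suffices to prove
\begin{equation}\label{remain}
\tilde P(\tau=\sigma=\infty)\leq3e^{-\ell}.
\end{equation}

Put $R_k=V_k/V_{k-1}$, with $0/0=1$, and $H_k=E((\sqrt{R_k}-1)^2\mid\F_{k-1})$.
Since $E(R_k\mid\F_{k-1})=1$, we have $H_k=2(1-E(\sqrt{R_k}\mid\F_{k-1}))\leq2\,{\rm var}(\sqrt{R_k}\mid\F_{k-1})$.
Hence, by the conditional Minkowski inequality,
\[
V_{k-1}H_k\leq2E\left((\sqrt{V_k}-\sqrt{Y_k})^2\mid\F_{k-1}\right)\leq2E\left((Z-Z_k)^2\mid\F_{k-1}\right).
\]
Now (\ref{self2}) and Jensen's inequality yield, $\tilde P$-almost surely,
\[
\tilde E\Big(\sum_{k>j}H_k\,\Big|\,\F_j\Big)=\frac1{V_j}E\Big(\sum_{k>j}V_{k-1}H_k\,\Big|\,\F_j\Big)
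\leq240\,\tilde E\Big(\log\frac eZ\,\Big|\,\F_j\Big)\leq240\log\frac{eM_j}{V_j}.
\]
On $\{\sigma>j\}$ this is at most $480\ell$.
Thus the $\F_{k-1}$-measurable variables $G_k=H_k\one_{[\sigma\geq k]}$ satisfy $\tilde E(\sum_{k>j}G_k\mid\F_j)\leq480\ell$ for all $j$.
As in Khas'minskii's lemma \cite{Khas}, repeated conditioning shows for $H=\sum_kG_k$ and every positive integer $d$ that
\[
\tilde E(H^d)\leq d!\sum_{k_1\leq\dots\leq k_d}\tilde E(G_{k_1}\cdots G_{k_d})\leq d!\,(480\ell)^d.
\]
So $\tilde E\exp(H/(960\ell))\leq2$, and
\begin{equation}\label{Htail}
\tilde P(H>960\ell^2)\leq2e^{-\ell}.
\end{equation}

With $\theta=1/\ell\leq1$ we have
\[
x^{1+\theta}\one_{[x\leq e^\ell]}\leq1+(1+\theta)(x-1)+11(\sqrt x-1)^2,\quad x\geq0.
\]
Indeed, for $x\leq4$ this follows from $x^\theta\leq1+\theta(x-1)$ and $(x-1)^2\leq9(\sqrt x-1)^2$.
For $x>4$ the left hand side is at most $ex\leq11(\sqrt x-1)^2$.
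Consequently $\tilde E(R_k^\theta\one_{[R_k\leq e^\ell]}\mid\F_{k-1})\leq e^{11H_k}$, and by iteration
\[
\tilde E\Big((V_n/V_0)^\theta\,\one_{[\tau=\infty]}\exp\Big(-11\sum_kH_k\Big)\Big)\leq1.
\]
On $\{\sigma=\infty,\,Z>0\}$ we have $\sum_kH_k=H$ and $Z\geq e^{-\ell}$, so that $V_n/V_0\geq e^{-2\ell}/\eps$.
As $\log(1/\eps)=10648\,\ell^3$, we arrive at
\[
\tilde P(\tau=\sigma=\infty,\,H\leq960\ell^2)\leq\exp(2-10648\,\ell^2+10560\,\ell^2)\leq e^{-\ell}.
\]
Together with (\ref{Htail}) this proves (\ref{remain}).
\end{proof}

Lemma \ref{le:one} shows that boxes with $m(A)>1/2$ are rare.
To handle arbitrarily many sets we must also limit the harm that such a box can do.
The variable $\varphi(A)$ need not be integrable, but $w(A)$ from (\ref{mw}) behaves well.

\begin{lemma}[Deleting several coordinates]\label{le:several}
If $\eps=q(L)\leq\eps_1=5\cdot10^{-5}$, then $E(w(A)^2)\leq4\cdot10^5\,\eps$.
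\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:several}]
We may assume $\eps>0$.
Put $\delta=1/100$, and let $B_i$ be the set of all $x\geq0$ with
\[
Ez(A_1,\dots,A_{i-1},x,A_{i+1},\dots,A_n)>\delta.
\]
Note that $0\notin B_i$.
Let $J=\{i:A_i\in B_i\}$ and $\Lambda=E|J|$.
By independence $E(|J|^2)\leq\Lambda+\Lambda^2$, and hence
\[
\delta\Lambda\leq E(z(A)|J|)\leq\sqrt{\eps(\Lambda+\Lambda^2)}.
\]
As $\eps\leq\delta^2/2$, this implies $\Lambda\leq2\eps/\delta^2\leq1$ and $E(|J|^2)\leq4\cdot10^4\,\eps$.

Fix $T<\infty$ and put $A_i'=A_i\one_{[A_i\notin B_i,\,A_i\leq T]}$.
These variables are independent, and $F=\varphi(A')$ is bounded because $L$ is a body.
Write $\Delta_i(A')=\xi_i+\zeta_i$ with $\xi_i=\Delta_i(A')\wedge1$.
By (\ref{self1}),
\[
\sum_i\xi_i^2\leq32F,\qquad \sum_i\zeta_i^2\leq F^2.
\]
Since $A'$ arises from $A$ by replacing coordinates by $0$, and $A_i'\notin B_i$, we have $Ez(A')\leq\eps$ and $E(z(A')\mid A_i')\leq\delta$.
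If $\zeta_i>0$, then $F>1$ and $z(A')>1/2$.
So $P(\zeta_i>0\mid A_i')\leq2\delta$.

Let $F=\sum_SF_S$ be the orthogonal Hoeffding decomposition of $F$ over subsets $S$ of $\{1,\dots,n\}$, see \cite{Efro}, and let ${\rm var}_i$ denote variance with respect to $A_i'$ alone.
Then
\begin{equation}\label{gap}
2\,{\rm var}(F)\leq\sum_S|S|\,E(F_S^2)+\sum_{|S|=1}E(F_S^2)
=\sum_iE\,{\rm var}_i(F)+\sum_i{\rm var}\big(E(F\mid A_i')\big).
\end{equation}
The difference $F-\xi_i-\zeta_i$ does not depend on $A_i'$.
Hence
\begin{eqnarray*}
E\,{\rm var}_i(F)&\leq&E\big((\xi_i+\zeta_i)^2\big)\ \leq\ 3E(\xi_i^2)+\tfrac32E(\zeta_i^2),\\
{\rm var}\big(E(F\mid A_i')\big)&\leq&E\big(E(\xi_i+\zeta_i\mid A_i')^2\big)\ \leq\ 2E(\xi_i^2)+4\delta E(\zeta_i^2),
\end{eqnarray*}
where the last step uses the conditional Cauchy--Schwarz inequality.
Substitution into (\ref{gap}) gives
\[
0.46\,E(F^2)\leq160\,EF+2(EF)^2.
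\]
Write $E(F^2)=\eps y^2$ with $y\geq0$.
From $z(A')=1-e^{-F}\geq F/(1+F)$ we get $EF\leq E(z(A')(1+F))\leq\eps(1+y)$.
Thus $0.46\,y^2\leq160(1+y)+2\eps(1+y)^2$, which forces $y\leq400$.
Letting $T\to\infty$ we obtain $E(\varphi(A^J)^2)\leq16\cdot10^4\,\eps$ by Fatou's lemma.
The result follows from $w(A)^2\leq2|J|^2+2\varphi(A^J)^2$.
\end{proof}

\section{Pr\'ekopa's inequality generalized}\label{Pig}

We first bound the rate at which the probability of a body changes within a fixed box, when this body starts to move towards another one.
The normalization by suprema in the proof goes back to Henstock and Macbeath \cite{Hens}.

\begin{lemma}[First variation]\label{le:variation}
Let the bodies $K$ and $K'$ contain the symmetric body $L$.
With $z$, $m$ and $w$ defined from $L$ as in Section \ref{boxes}, put
\[
e_L=2zm+(1+w)\one_{[m>1/2]}.
\]
Then for every $a$, as $t\downarrow0$,
\begin{equation}\label{variation}
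p_{(1-t)K+tK'}(a)\geq p_K(a)+t\,\big(p_{K'}(a)-p_K(a)-e_L(a)\big)+o(t).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:variation}]
Fix $a$, and let $\pi_t$ be the left hand side of (\ref{variation}), $0\leq t\leq1$.

First suppose $m\leq1/2$, and choose $i$ with $z(a^i)=m$.
For $|u|\leq1$ put $f_t(u)=P(aU\in(1-t)K+tK'\mid U_i=u)$.
Let $s_0$ and $s_1$ be the suprema of $f_0$ and $f_1$.
By (\ref{Prekopa}) in the other coordinates, $f_0$ and $f_1$ are log-concave and $f_t((1-t)u+tu')\geq f_0(u)^{1-t}f_1(u')^t$.
Hence for $0<y<1$
\[
\{f_t>y\,s_0^{1-t}s_1^t\}\supset(1-t)\{f_0>ys_0\}+t\{f_1>ys_1\}.
\]
The two sets on the right are nonempty intervals, so their lengths add.
Integration over $y$ gives
\[
\pi_t\geq s_0^{1-t}s_1^t\left((1-t)\frac{\pi_0}{s_0}+t\,\frac{\pi_1}{s_1}\right).
\]
At $t=0$ the right hand side equals $\pi_0$, and with $\rho=s_0/s_1$ its derivative there is
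\[
\pi_1\rho-\pi_0(1+\log\rho)\geq(\pi_1-\pi_0)\rho.
\]
As $L\subset K\cap K'$, both $\pi_0$ and $\pi_1$ lie in $[1-z,1]$, and both $s_0$ and $s_1$ lie in $[1-m,1]$.
Therefore $|\pi_1-\pi_0|\,|\rho-1|\leq2zm$, which proves (\ref{variation}).

Now suppose $m>1/2$, and let $J$ attain the minimum in (\ref{mw}).
For $u\in[-1,1]^J$ put $f_t(u)=P(aU\in(1-t)K+tK'\mid U_J=u)$.
Again by (\ref{Prekopa}),
\[
f_t((1-t)u)\geq f_0(u)^{1-t}f_1(0)^t\geq f_0(u)\,p_L(a^J)^t.
\]
Integration over $u$ yields $\pi_t\geq(1-t)^{|J|}\,p_L(a^J)^t\,\pi_0=\pi_0-t\pi_0w+o(t)$.
Since $-\pi_0w\geq\pi_1-\pi_0-(1+w)$, the proof is complete.
\end{proof}

\begin{theorem}[Pr\'ekopa's inequality for unimodal components]\label{th:main}
There are positive absolute constants $\eps_0$, $C$ and $c$ such that the following holds with $\eta$ as in (\ref{eta}).
Let $X$ satisfy (\ref{model}), and let $K_1,\dots,K_N\subset\R^n$ be convex sets with $q_j=P(X\notin K_j)\leq\eps_0$.
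Then for all weights $\lambda_1,\dots,\lambda_N$
\begin{equation}\label{main}
P\Big(X\notin\sum_{j=1}^N\lambda_jK_j\Big)\leq\sum_{j=1}^N\lambda_j\,q_j\,(1+\eta(q_j)).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $\omega(x)=x\exp(-(\log(1/x))^{1/3}/88)$ on $(0,1]$, and $\omega(0)=0$.
The ratio $\omega(x)/x$ is increasing and tends to $0$ at $0$, and $\omega(6x)\leq7\omega(x)$ for $x\leq1/6$.
Since $m\leq z$, we have $P(m(A)>1/2)\leq4E(z(A)m(A))$.
So Lemmas \ref{le:one} and \ref{le:several} and the Cauchy--Schwarz inequality give an absolute constant $C_0$ with
\begin{equation}\label{Ee}
Ee_L(A)\leq C_0\,\omega(q(L))\quad\text{for all symmetric bodies $L$ with }q(L)\leq\eps_1.
\end{equation}
Put $C_1=7C_0$.
Choose $0<\eps_2\leq\eps_1/10$ such that $C_1\omega(x)\leq x/2$ for $x\leq4\eps_2$.

Assume first that the $K_j$ are bodies with $q_j\leq\eps_2$.
Write $K=\sum_j\lambda_jK_j$, $\bar q=\sum_j\lambda_jq_j$, and $L_j=K\cap K_j\cap(-K)\cap(-K_j)$.
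For every $t\in[0,1]$, the body $K$ is also the average of the bodies $(1-t)K+tK_j$ with weights $\lambda_j$.
Hence (\ref{Prekopa}) for $U$ and Lemma \ref{le:variation} show that at every $a$
\[
\log p_K\geq\sum_j\lambda_j\log p_{(1-t)K+tK_j}
\geq\log p_K+\frac t{p_K}\sum_j\lambda_j\big(p_{K_j}-p_K-e_{L_j}\big)+o(t).
\]
The last sum cannot be positive.
We evaluate it at $a=A$ and take expectations to get
\[
q(K)\leq\bar q+\sum_j\lambda_jEe_{L_j}(A).
\]
Suppose for the moment that $q(K)\leq4\eps_2$.
By the symmetry of $X$ we then have $q(L_j)\leq2q(K)+2q_j\leq\eps_1$, and (\ref{Ee}) yields
\begin{equation}\label{boot}
q(K)\leq\bar q+C_1\sum_j\lambda_j\omega(q_j)+C_1\omega(q(K)).
\end{equation}
By the choice of $\eps_2$ this implies $q(K)\leq3\bar q\leq3\eps_2$.

The same argument applies to the dilated bodies $yK_j$, $y\geq1$.
Thus $q(yK)$ never lies in $(3\eps_2,4\eps_2]$.
Now $q(yK)$ tends to $0$ as $y\to\infty$.
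It is also continuous in $y>0$, by dominated convergence, because $p_{yK}(a)$ is positive and log-concave in $y$.
Hence the supposition $q(K)\leq4\eps_2$ is always true.

The indices with $q_j\geq\bar q/2$ contribute at least $\bar q/2$ to $\bar q$.
As $\omega(x)/x$ is increasing, it follows that
\[
\omega(q(K))\leq\omega(3\bar q)\leq7\omega(\bar q/2)\leq7\sum_j\lambda_j\omega(q_j).
\]
Substituting this into (\ref{boot}) we obtain (\ref{main}) with $C=8C_1$ and $c=1/88$.

Finally, let the $K_j$ be arbitrary convex sets with $q_j\leq\eps_0=\eps_2/2$, and let $0<\delta<\eps_0$.
By inner regularity and passage to convex hulls there are compact convex sets $K_j'\subset K_j$ with $q(K_j')\leq q_j+\delta$.
Each $K_j'$ has probability greater than $1/2$, so it meets $-K_j'$ and contains $0$.
We apply what has been proved to the bodies $K_j'+[-s,s]^n$.
Their average decreases to the compact set $\sum_j\lambda_jK_j'$ as $s\downarrow0$.
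Since $x(1+\eta(x))$ is increasing and continuous, (\ref{main}) follows on letting $s\downarrow0$ and then $\delta\downarrow0$.
\end{proof}

\begin{theorem}[Chance constraints]\label{th:chance}
Let $X$ satisfy (\ref{model}), let $\Gamma\subset\R^d\times\R^n$ be convex, and put
\[
S(\eps)=\{y\in\R^d:P((y,X)\in\Gamma)\geq1-\eps\}.
\]
For $\eps\leq\eps_0$ the convex hull of $S(\eps)$ is contained in $S((1+\eta(\eps))\eps)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:chance}]
The sections $K(y)=\{x:(y,x)\in\Gamma\}$ are convex and satisfy $K(\sum_j\lambda_jy_j)\supset\sum_j\lambda_jK(y_j)$.
Apply Theorem \ref{th:main}.
\end{proof}

\begin{remark}\label{necessary}
None of the three assumptions in (\ref{model}) can be dropped.
In each of the following examples all sets have arbitrarily small $q$, whereas their average with equal weights has $q$ arbitrarily close to $1$.
\begin{itemize}
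\item[\bf A] Without unimodality.
Let $X$ be uniform on $\{-1,1\}^n$, and for each vertex $s$ let $K_s$ be the convex hull of the other vertices.
Then $q(K_s)=2^{-n}$.
The average contains no vertex, since the vertices are extreme points of the cube.
\item[\bf B] Without symmetry.
Let the $X_i$ be independent, equal to $0$ with probability $1/2$, and uniform on $(0,1)$ otherwise.
For each set $S$ of $k$ indices let $K_S=\{x\in[0,1]^n:\sum_{i\in S}x_i>0\}$.
Then $q(K_S)=2^{-k}$.
Points of the average have fewer than $k$ zero coordinates, so its probability tends to $0$ as $n\to\infty$.
\item[\bf C] Without independence.
Divide $n=Nk$ coordinates into $N$ blocks of size $k$.
Let $X$ be uniform on $[-1,1]^k$ in one block chosen at random, and $0$ elsewhere.
Let $K_j$ consist of the points of $[-1,1]^n$ that vanish on block $j$.
Then $q(K_j)=1/N$.
The average is $(1-1/N)[-1,1]^n$, and its probability $(1-1/N)^k$ tends to $0$ as $k\to\infty$.
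\end{itemize}
\end{remark}

\begin{remark}\label{notexact}
The set $S(\eps)$ itself need not be convex, however small $\eps>0$ is.
Let $0<\delta<1/2$ and $\kappa=\delta/(1-\delta)$.
Take $n=3$ and $A_3=1$, and let $A_1$ and $A_2$ equal $1$ with probability $\delta$ and $0$ otherwise.
Define $b$ by $(1-b/2)(1+\kappa/8+\kappa^2/32)=1$, which implies $b>\kappa/4$.
Let $\Gamma$ be given by
\[
0\leq y\leq\tfrac12,\qquad |x_1|\leq y,\qquad |x_1-x_2|\leq y/8,\qquad |x_3|\leq1-by.
\]
For $0\leq y\leq1/2$ we have
\[
P((y,X)\in\Gamma)=(1-\delta)^2\,(1+\kappa y/4+\kappa^2y^2/8)\,(1-by).
\]
This equals $(1-\delta)^2$ at $y=0$ and at $y=1/2$, and it has a negative derivative at $y=0$.
So $S(1-(1-\delta)^2)$ is not convex.
In particular, (\ref{Prekopa}) can fail under (\ref{model}).
\end{remark}

\section{Gau\ss's inequality generalized}\label{Gig}

Applied to sublevel sets, Theorem \ref{th:main} shows that the upper tail of any convex function of $X$ is uniformly close, in ratio, to the tail of a unimodal distribution.

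\begin{theorem}[Approximately unimodal tails]\label{th:tails}
Let $X$ satisfy (\ref{model}), let $\psi:\R^n\to\R$ be convex, and assume $P(\psi(X)>\nu)\leq\eps\leq\eps_0$.
Then there is a unimodal random variable $Y\geq\nu$ with mode at $\nu$ such that
\[
P(Y\geq v)\leq P(\psi(X)\geq v)\leq(1+\eta(\eps))\,P(Y\geq v),\quad v>\nu.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:tails}]
Put $T(v)=P(\psi(X)\geq v)$.
Its greatest convex minorant on $(\nu,\infty)$ is
\[
T_0(v)=\inf\Big\{\sum_j\lambda_jT(v_j)\,:\,v_j>\nu,\ \sum_j\lambda_jv_j=v\Big\},
\]
where the $\lambda_j$ are weights.
The convex sets $K(v)=\{\psi<v\}$, $v>\nu$, satisfy $q(K(v))=T(v)\leq\eps$ and $K(\sum_j\lambda_jv_j)\supset\sum_j\lambda_jK(v_j)$.
So Theorem \ref{th:main} gives $T_0\leq T\leq(1+\eta(\eps))T_0$.
The function $T_0$ is convex, takes values in $[0,1]$, and vanishes at infinity.
Hence it is continuous and nonincreasing, and it is the tail of a distribution with a nonincreasing density on $(\nu,\infty)$ and its remaining mass at $\nu$.
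\end{proof}

\begin{remark}
The variable $Y-\nu$ is stochastically smaller than $(\psi(X)-\nu)_+$.
So under the assumptions of Theorem \ref{th:tails} the inequality of Sellke and Sellke \cite{Sell} holds for $(\psi(X)-\nu)_+$ with the extra factor $1+\eta(\eps)$, for all nonnegative nondecreasing moment functions at once.
\end{remark}

For powers, no assumption on $P(\psi(X)>\nu)$ is needed.
In the next theorem we increase $C$ and decrease $c$ in (\ref{eta}), which does not affect the earlier results.

\begin{theorem}[Gau\ss's inequality for convex functions]\label{th:Gauss}
Let $X$ satisfy (\ref{model}) and let $\psi:\R^n\to\R$ be convex.
For all $r>0$ and $v>0$ the probability $\alpha=P(\psi(X)\geq v)$ satisfies
\begin{equation}\label{GaussConvex}
\alpha\leq(1+\eta(\alpha))\left(\frac r{r+1}\right)^r\frac{E(\psi(X)_+^r)}{v^r}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:Gauss}]
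Put $c_r=(r/(r+1))^r>1/e$.
For $\alpha>\eps_0^2$ the claim follows from Markov's inequality once $C$ is large enough, and for $\alpha=0$ it is trivial.
So let $0<\alpha\leq\eps_0^2$, and write $\eta_0$ for the function $\eta$ of Theorem \ref{th:tails}.
Put $M=\alpha^{-1/2}\geq6$ and
\[
\nu=\min\{t\geq0:P(\psi(X)>t)\leq\sqrt\alpha\,\}.
\]
Then $\nu<v$.
Apply Theorem \ref{th:tails} with $\eps=\sqrt\alpha$.
The number $\beta=P(Y\geq v)$ satisfies $\beta\leq\alpha\leq(1+\eta_0(\sqrt\alpha))\beta$.
A supporting line of the convex tail of $Y$ at $v$ has the form $\beta(b-t)/(b-v)$ with $v<b<\infty$.
For $0<t<\nu$ we have $P(\psi(X)\geq t)>\sqrt\alpha\geq M\beta$.
Hence for almost all $t\in(0,b)$
\[
P(\psi(X)\geq t)\geq\beta\left(M\wedge\frac{b-t}{b-v}\right).
\]
Put $b_0=(b-M(b-v))_+$ and $x=M(r+1)(b-v)/b$, so that $(b_0/b)^{r+1}\leq e^{-x}$.
Integration against $rt^{r-1}$ gives
\[
E(\psi(X)_+^r)\geq\frac\beta{b-v}\int_{b_0}^bt^r\,dt\geq\beta\,(1-e^{-x})\,B,
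\qquad B=\frac{b^{r+1}}{(r+1)(b-v)}=\frac{Mb^r}x.
\]
As a function of $b>v$, the quantity $B$ attains its minimum $v^r/c_r$ at $b=(r+1)v/r$.
If $x<M/6$, we use instead
\[
(1-e^{-x})B\geq\frac{Mv^r}{1+x}\geq3v^r\geq\frac{v^r}{c_r}.
\]
So in all cases $E(\psi(X)_+^r)\geq\beta(1-e^{-M/6})v^r/c_r$, and therefore
\[
\alpha\leq\frac{1+\eta_0(\sqrt\alpha)}{1-\exp(-1/(6\sqrt\alpha))}\;c_r\,\frac{E(\psi(X)_+^r)}{v^r}.
\]
The first factor is at most $1+\eta(\alpha)$ for suitable absolute constants in (\ref{eta}).
\end{proof}

\begin{remark}
Suppose $\psi(X)$ has mean $\mu$ and variance $\sigma^2$.
Apply (\ref{GaussConvex}) with $r=2$ to $\psi-\mu+\sigma^2/v$ at the threshold $v+\sigma^2/v$.
For $\alpha=P(\psi(X)-\mu\geq v)$ this gives
\[
\alpha\leq(1+\eta(\alpha))\,\frac49\,\frac{\sigma^2}{\sigma^2+v^2},\quad v>0.
\]
Up to the first factor this is the sharp bound for a single unimodal variable at large $v$; see Theorem 5.2 of \cite{Ion}.
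Similarly, apply (\ref{GaussConvex}) to $1+s(\psi-v)/r$ at the threshold $1$, and let $r\to\infty$.
For $\alpha=P(\psi(X)\geq v)$ this improves Chernoff's bound to
\[
\alpha\leq(1+\eta(\alpha))\,e^{-1}\inf_{s>0}Ee^{s(\psi(X)-v)}.
\]
\end{remark}

\begin{remark}
The constant $(r/(r+1))^r$ cannot be lowered at any small level.
Indeed, for $n=1$ and $\psi(x)=|x|$, every mixture of a point mass at $0$ and the uniform distribution on $[-(r+1)v/r,\,(r+1)v/r]$ attains (\ref{GaussConvex}) with $\eta=0$.

In high dimensions the factor $1+\eta(\alpha)$ is needed.
Let $X$ be uniform on $[-1,1]^n$ and let
\[
\psi(x)=\tfrac32\left(1-n(1-\max_i|x_i|)/y\right)_+,\quad y>0.
\]
As $n\to\infty$, the variable $n(1-\max_i|X_i|)$ tends in distribution to a standard exponential one.
In the limit we get, as $y\downarrow0$,
\[
\alpha=P(\psi(X)\geq1)=\frac y3-\frac{y^2}{18}+O(y^3),\qquad
\frac49E(\psi(X)^2)=\frac y3-\frac{y^2}{12}+O(y^3).
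\]
Thus the relative error in (\ref{GaussConvex}) cannot be of smaller order than $\alpha$.
We do not know whether Theorems \ref{th:main} and \ref{th:Gauss} hold with $\eta(\eps)=C\eps$.
\end{remark}

\end{document}
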